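# Solving Markov Decision Contests from Samples at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov decision contest is a long-term decision problem whose goal is specified by pairwise preferences. Colaço Carr et al. (2026) proved that Hedged Policy Iteration solves unichain, aperiodic contests with optimality gap $O(\tau\sqrt{\log|\mathcal A|/K})$ after $K$ exact policy evaluations, where $\tau$ is a mixing constant. We remove the need for exact evaluations and for aperiodicity, and we improve $\tau$ to $\sqrt\tau$. Given $K$ sampled transitions and $K$ noisy comparisons per state-action pair, our algorithm returns a stationary policy with gap $\tilde O(\sqrt{\tau/K})$. More precisely, gap $\epsilon$ costs $\tilde O(|\mathcal S||\mathcal A|\tau/\epsilon^2)$ transitions and $\tilde O(|\mathcal S||\mathcal A|/\epsilon^2)$ comparisons. Both counts are optimal up to logarithmic factors.

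## 1 Introduction

Pairwise preferences can be cyclic, so they describe goals that no reward function describes. To study such goals over an infinite horizon, Colaço Carr, Panangaden, Precup, and Van Roy (2026) introduced the *Markov decision contest*. Their convergence theorem concerns an algorithm called Hedged Policy Iteration (HPI). In a unichain, aperiodic contest with preference margins in $[-1,1]$, its optimality gap after $K\ge\log|\mathcal A|$ iterations is at most

$$4\tau\sqrt{\log|\mathcal A|/K}.\tag{1}$$

Each iteration needs exact expectations at every state-action pair, over both the next state and the opponent. A learner that sees only simulated transitions and individual judgments cannot compute these. The bound also asks for order $\tau^2/\epsilon^2$ rounds of preference feedback, and $\tau$ is large in long-term problems.

We address both limitations. A *sweep* will mean one sampled transition and one noisy comparison per state-action pair. We prove three results.

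1. A multilevel algorithm has gap $\tilde O(\sqrt{\tau/K})$ after $K$ sweeps, in every unichain contest (Theorem 5.4). The numbers of iterations and comparisons it needs depend only logarithmically on $\tau$.
2. The same algorithm solves contests with arbitrary chain structure, at the price of an extra factor $1/\epsilon$ in transitions (Corollary 5.5).
3. In unichain contests, both of its sample counts are optimal up to logarithmic factors (Theorem 6.1).

The lower bounds hold even for preferences that come from a reward. So, under uniform mixing, general pairwise preferences have the same sample complexity as rewards, up to logarithms.

## 2 Preliminaries

Fix a finite environment $(\mathcal S,\mathcal A,P,\mu)$. Let $\mathcal Z=\mathcal S\times\mathcal A$ and $n=|\mathcal Z|$. A function $f$ on $\mathcal S$ is also viewed as a function on $\mathcal Z$ that ignores the action. We write

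$$Pf(z)=\sum_{s'}P(s'|z)f(s'),\qquad \operatorname{Var}f=P(f^2)-(Pf)^2,\qquad \operatorname{sp}f=\max f-\min f.$$

For $r:\mathcal Z\to\mathbb R$, let $r^\vee(s)=\max_a r(s,a)$. The norm of a matrix is its largest absolute row sum. The letter $C$ denotes universal constants. The notation $\tilde O$ hides logarithmic factors in all parameters, including $n$.

### 2.1 Markov Decision Contests

A contest adds to the environment a *preference margin*, which is a skew-symmetric matrix $M\in[-1,1]^{\mathcal Z\times\mathcal Z}$. Margins bounded by $M_{\max}$ are handled by rescaling.

The *occupancy measure* $x^\pi$ of a policy is its vector of limiting average state-action frequencies. Let $X$ be the set of occupancy measures of all history-dependent policies for which this limit exists. In every finite environment, $X$ is the convex hull of the occupancy measures of stationary deterministic policies (Hordijk and Kallenberg, 1984). Every $x\in X$ satisfies

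$$\langle x,Pf-f\rangle=0\quad\text{for all }f:\mathcal S\to\mathbb R.\tag{2}$$

**Definition 2.1.** The **optimality gap** of $\pi$ is $\max_{u\in X}u^\top Mx^\pi$.

### 2.2 Sampled Access

The learner knows neither $P$ nor $M$. It can make two kinds of query, each answered with fresh randomness.

- A **transition** at $z$ returns a state drawn from $P(\cdot|z)$.
- A **comparison** of $z$ with $z'$ returns $\tilde M(z,z')\in[-1,1]$ with mean $M(z,z')$. A binary judgment is one example.

A budget of $K$ **sweeps** allows $nK$ queries of each kind.

## 3 Related Work

Table 1 lists the closest guarantees. Appendix A discusses further work and credits the techniques we borrow.

**Table 1.** Cost of reaching gap $\epsilon$.

| | Pairwise | Horizon | Access | Cost |
|---|---|---|---|---|
| Karmarkar et al. (2026) | yes | one step | exact | $\tilde O(\epsilon^{-2/3})$ |
| Wu et al. (2025) | yes | finite, fixed | exact | $\tilde O(1/\epsilon)$ |
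| Colaço Carr et al. (2026) | yes | $\infty$ | exact | $O(\tau^2\log\lvert\mathcal A\rvert/\epsilon^2)$ |
| Grigoriadis and Khachiyan (1995) | yes | one step | sampled | $\tilde O(1/\epsilon^2)$ |
| Jin and Sidford (2020) | no | $\infty$ | sampled | $\tilde O(t_{\rm mix}^2/\epsilon^2)$ |
| Wang et al. (2024) | no | $\infty$ | sampled | $\tilde O(t_{\rm mix}/\epsilon^2)$ |
| **This paper** | yes | $\infty$ | sampled | $\tilde\Theta(\tau/\epsilon^2)$ |

The columns are read as follows.

- *Pairwise* records whether nontransitive preferences are allowed.
- *Access* distinguishes exact expectations from samples. By Theorem 6.1, the fast rates in the first two rows are impossible with samples.
- *Cost* counts evaluations under exact access and sweeps under sampled access. Here $t_{\rm mix}$ is the worst mixing time of a stationary policy, and one can always take $\tau=O(t_{\rm mix})$.

## 4 Infinite-Horizon Decision Problems

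For a stationary policy $\pi$, let $P_\pi$ be its row-stochastic transition matrix and $P_\pi^*$ the Cesàro limit of the powers of $P_\pi$. The *deviation matrix* $H_\pi=(I-P_\pi+P_\pi^*)^{-1}(I-P_\pi^*)$ satisfies

$$(I-P_\pi)H_\pi=I-P_\pi^*\tag{3}$$

(Puterman, 1994, Appendix A).

A contest is *unichain* if every stationary deterministic policy has one recurrent class. The same then holds for randomized stationary policies, so each $P_\pi^*$ has identical rows. As in (1), $\tau\ge1$ is a known bound on $\|H_\pi\|$ over all stationary policies. Such a bound exists in every unichain contest, periodic or not, because $H_\pi$ is continuous in the decision rule.

**Lemma 4.1.** *Let $\pi$ be stationary, let $L$ and $\ell$ be positive integers, and let $G=(I-(1-1/L)P_\pi)^{-1}$.*

1. *$G(I-P_\pi)=I-P_\pi G/L$, and $\|G-LP_\pi^*\|\le2\|H_\pi\|$.*
2. *Suppose the contest is unichain and $L\ge32\tau$. Follow $\pi$ from any state for $U_1+\dots+U_\ell$ steps, where the $U_i$ are independent and uniform on $\{0,\dots,L-1\}$. The law of the final state-action pair is within $e^{-\ell}$ of $x^\pi$ in total variation.*
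3. *Suppose $P(\cdot|z)\ge\beta\nu$ for all $z$, where $\beta>0$ and $\nu$ is a distribution. Then the contest is unichain and aperiodic, and one can take $\tau=2/\beta$.*

*Proof.* See Appendix B.1. ∎

We call the procedure in part 2 a *rollout* of $\pi$.

## 5 Approximate Solution Methods

Until Section 5.4, the contest is unichain. Fix an iteration count $T=2^J$ and a failure probability $\delta\in(0,1)$. Set

$$L=\lceil32\tau\rceil,\qquad \gamma=1-1/L,\qquad \ell=\lceil\log(2^{10}nLT/\delta)\rceil,\qquad \eta=T^{-1/2}.$$

### 5.1 Challenges with Standard Methods

Running HPI on estimated values leaves noise of size $\tau$ in each update, and the resulting bound keeps the factor $\tau$ in (1). Optimal methods for rewards save a factor $\sqrt\tau$ by using the small variance of a value function along near-optimal behaviour. In a contest, the reward changes with the opponent, and so does the near-optimal behaviour. Solving a fresh decision process for each of $1/\epsilon^2$ opponents would take order $\tau/\epsilon^4$ sweeps.

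We instead maintain a best response at $J+1$ time scales. Slow levels use many samples and are rarely updated. Fast levels use few samples and make small corrections.

### 5.2 Reshaped Rewards

By (2), adding $Pf-f$ to a reward changes no policy's average reward. If the addition also makes $r^\vee$ constant, then acting greedily is optimal. Algorithm 1 takes one sampled step toward this situation.

> **Algorithm 1: Reshape$(r,j)$**
>
> 1. Draw $2^{j+12}L\ell$ fresh transitions at each pair, and form the empirical kernel $\hat P$.
> 2. Starting from $V=0$, repeat $V\leftarrow(r+\gamma\hat PV)^\vee$ a total of $L\ell$ times.
> 3. Return $r^+=r+\gamma(\hat PV-V)$.

**Definition 5.1.** The **slack** of $x\in X$ under $r$ is $\sigma(x,r)=\max r-\langle x,r\rangle\ge0$.

**Lemma 5.2.** *Fix $r$ with $\operatorname{sp}r^\vee\le\omega$, and fix $0\le j\le J$. With probability at least $1-e^{-\ell}$, both of the following hold.*

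1. *$\operatorname{sp}(r^+)^\vee\le\omega/2$ and $|\max r^+-\max r|\le2\omega$.*
2. *For all $x\in X$,*
$$|\langle x,r^+-r\rangle|\le\tfrac18\,2^{-j/2}\big(\sigma(x,r^+)+2\omega\big).$$

*Proof.* See Appendix B.2. ∎

Part 2 covers all policies at once, so it remains valid for policies chosen after the samples are seen. It also places no bound on how negative the reward of a poor action can be. This lets us reshape the same reward repeatedly.

### 5.3 Multilevel Hedged Policy Iteration

Algorithm 2 keeps Hedge weights $w_t$ on state-action pairs. Each level $j$ holds an *anchor* $p_j$, which is an average of past weights, and a reshaped estimate $r_j$ of the reward $Mp_j$. The weights and anchors need not be occupancy measures.

> **Algorithm 2: Multilevel Hedged Policy Iteration**
>
> Set $p_{J+1}=0$ and $r_{J+1}=0$. For $t=0,\dots,T-1$:
>
> 1. **Refresh.** For each $j=J,\dots,0$ such that $2^j$ divides $t$:
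>    - Set $p_j$ to the average of $w_{t-2^j},\dots,w_{t-1}$, or to the uniform distribution if $t=0$.
>    - Let $v=p_j-p_{j+1}$. Draw $y_1,\dots,y_{2^j}$ independently from $|v|/\|v\|_1$. For every $z$, set
>    $$D_j(z)=2^{-j}\|v\|_1\sum_i\operatorname{sgn}(v(y_i))\,\tilde M(z,y_i).$$
>    If $v=0$, set $D_j=0$.
>    - Set $r_j=\text{Reshape}(r_{j+1}+D_j,\,j)$.
> 2. **Respond.** Let $\pi_t$ be a stationary deterministic policy that is greedy for $r_0$.
> 3. **Evaluate.** Draw $z_t$ by a rollout of $\pi_t$, and draw $z_t'$ from $p_0$. For every $z$, set $g_t(z)=\tilde M(z,z_t)-\tilde M(z,z_t')$.
> 4. **Update.** Set
> $$w_t\propto\exp\left(\frac{\eta g_t+\sum_{j=0}^J2^{-j}\log p_j}{\sum_{j=0}^J2^{-j}}\right).$$
>
> **Return policy.** Generate $|\mathcal S|T$ independent segments. For each, choose $t$ uniformly, obtain a starting pair by a rollout of $\pi_t$, and follow $\pi_t$ for $L$ transitions. Let $\hat x$ be the empirical distribution of the pairs at which these $|\mathcal S|TL$ transitions start. Return the stationary policy $\hat\pi(a|s)\propto\hat x(s,a)$, taken to be uniform at unvisited states.

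The policy $\pi_t$ is an approximate best response to $p_0$. Its error is controlled by the distances between neighbouring anchors.

**Lemma 5.3.** *With probability at least $1-6nTe^{-\ell}$, in every iteration $t$,*

$$\max_{u\in X}\langle u-x^{\pi_t},Mp_0\rangle\le52\sqrt\ell\,\sum_{j=0}^J2^{-j/2}\|p_j-p_{j+1}\|_1 .$$

*Proof.* See Appendix B.3. ∎

The update in step 4 keeps these distances small on average. This gives the main result.

**Theorem 5.4.** *Consider any finite unichain Markov decision contest. With probability at least $1-\delta$, the return policy of Algorithm 2 has optimality gap at most*

$$C\ell^2/\sqrt T .$$

*So does the policy that draws one of $\pi_0,\dots,\pi_{T-1}$ uniformly and follows it forever. The algorithm uses $O(n\tau T\ell^2)$ transitions, $O(nT\ell)$ comparisons, and $O(n\tau^2T\ell^3)$ arithmetic operations. In particular, $K$ sweeps suffice for an optimality gap of at most*

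$$C\sqrt{\frac\tau K}\,\log^3\frac{2nK}\delta .\tag{4}$$

*Proof.* See Appendix B.4. ∎

Compared with (1), the bound (4) counts sweeps in place of exact evaluations and has $\sqrt\tau$ in place of $\tau$. It holds for every $K$, with no additive burn-in. In exchange, it has more logarithmic factors, and these involve $|\mathcal S|$.

The theorem also improves the dependence on $\tau$ when $P$ and $M$ are known. One can then use $\hat P=P$, replace $D_j$ and $g_t$ by $Mv$ and $M(x^{\pi_t}-p_0)$, and use the exact average occupancy measure for $\hat x$. The concentration steps in the proof become trivial. On average, an iteration costs one occupancy measure, at most three products with $M$, and $O(\tau\ell)$ Bellman backups. This is comparable to an HPI iteration with iterative policy evaluation, and the gap $C\ell^2/\sqrt T$ has no polynomial factor of $\tau$.

### 5.4 Multichain Contests

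Let $\tau_d\ge1$ be a known bound on $\|H_\pi\|$ over stationary *deterministic* policies. There are finitely many such policies, so a bound exists in every finite environment.

**Corollary 5.5.** *Consider any finite contest with known $\mu$, and let $\epsilon\in(0,1)$. With probability at least $1-\delta$, one can find a mixture of stationary deterministic policies with gap at most $\epsilon$, using $\tilde O(n\tau_d/\epsilon^3)$ transitions and $\tilde O(n/\epsilon^2)$ comparisons.*

*Proof.* See Appendix B.5. ∎

A stationary answer is impossible in general. Suppose the agent can play rock by staying in its initial state, or can move permanently to a state that offers only paper and scissors. In the long run, a stationary policy plays rock always or never. Its gap is then at least $1/3$.

## 6 Lower Bounds

**Theorem 6.1.** *There is a universal $c>0$ with the following property. Let $|\mathcal S|,|\mathcal A|\ge2$, $\tau\ge8$, and $0<\epsilon\le1/64$. Consider an algorithm, possibly adaptive and randomized, for unichain, aperiodic contests with these parameters. Suppose that on every such contest it returns a stationary policy with gap at most $\epsilon$, with probability at least $7/8$. Then, in the worst case, it needs*

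1. *at least $cn\tau/\epsilon^2$ transitions, even if it knows $M$; and*
2. *at least $cn/\epsilon^2$ comparisons, even if it knows $P$.*

*Proof.* See Appendix B.6. ∎

The proof is a standard bandit argument. Jin and Sidford (2021) gave a bound of the first kind for Markov decision processes.

## 7 Conclusion

Unichain Markov decision contests can be solved with $\tilde\Theta(n\tau/\epsilon^2)$ transitions and $\tilde\Theta(n/\epsilon^2)$ comparisons (Theorems 5.4 and 6.1). Slow mixing increases the amount of simulation required, but affects the amount of preference feedback only through logarithms. Our results are tabular and allow queries at arbitrary state-action pairs. We do not know whether the $\epsilon^{-3}$ in Corollary 5.5 is necessary.

## A Related Work (Extended)

**Sampled access.** Wang et al. (2023) reduce finite-horizon learning with general preferences to adversarial decision processes. Jin and Sidford (2020) treat average-reward problems, including constrained ones, as stochastic bilinear games, with quadratic dependence on the mixing time. The optimal bounds of Wang et al. (2024) and Zurek and Chen (2024) concern one fixed reward. The latter does not need uniform mixing.

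**Exact access.** Wu et al. (2025) and Guillou et al. (2026) obtain fast rates in finite-horizon games by optimistic or extragradient updates of occupancy measures. These guarantees assume exact updates.

**Borrowed techniques.**

- Solving a game through an auxiliary problem that needs only best responses follows Juditsky and Nemirovski (2016).
- Regularizing toward several anchors is the idea of the prox multi-point method of Karmarkar et al. (2026). Step 4 is a stochastic, linearized form of it.
- The estimator $D_j$ samples from a difference of distributions, as in Carmon et al. (2019).
- Algorithm 1 combines reward shaping (Ng et al., 1999) with variance reduction (Sidford et al., 2018).
- Its analysis uses the total-variance argument of Azar et al. (2013) and the absorbing-state construction of Agarwal et al. (2020).
- The return policy is an empirical version of the last step of HPI.
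- The proof of Theorem 6.1 follows the change-of-measure argument of Auer et al. (2002).

The new steps are the slack-relative bound in Lemma 5.2 and its summation across time scales in Lemma 5.3. Together they let the algorithm answer about $1/\epsilon^2$ adaptively chosen opponents for essentially the sample cost of one.

## B Proofs

We use the following form of Freedman's inequality. Let $Y_1,\dots,Y_N$ be martingale differences with $|Y_i|\le1$ and conditional variances $v_i$. For fixed $\lambda\in(0,1]$ and $b>0$, with probability at least $1-2e^{-b}$,

$$\Big|\sum_iY_i\Big|\le\lambda\sum_iv_i+\frac b\lambda.\tag{5}$$

It follows from Markov's inequality and the bound $e^y\le1+y+y^2$ for $|y|\le1$.

If $f$ and $f'$ take values in $[0,B]$, then factoring the difference of squared standard deviations gives

$$|\operatorname{Var}f-\operatorname{Var}f'|\le B\|f-f'\|_\infty.\tag{6}$$

### B.1 Proof of Lemma 4.1

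For part 1, the identity follows from $I-P_\pi=G^{-1}-P_\pi/L$. The matrix $G/L$ is stochastic, so $\|G(I-P_\pi)\|\le2$. By (3), $G-LP_\pi^*=G(I-P_\pi)H_\pi$, which gives the norm bound.

For part 2, let $\bar P=L^{-1}\sum_{i<L}P_\pi^i$. By (3), $\bar P-P_\pi^*=L^{-1}(I-P_\pi^L)H_\pi$, whose norm is at most $1/16$. Hence $\bar P^\ell-P_\pi^*=(\bar P-P_\pi^*)^\ell$ has norm at most $16^{-\ell}$.

For part 3, two copies of the chain can be coupled to meet with probability at least $\beta$ at each step. So the chain has one recurrent class, this class is aperiodic, and $\|P_\pi^i-P_\pi^*\|\le2(1-\beta)^i$. Now sum the series $H_\pi=\sum_{i\ge0}(P_\pi^i-P_\pi^*)$. ∎

### B.2 Proof of Lemma 5.2

The conclusions weaken as $\omega$ grows, so take $\omega=\operatorname{sp}r^\vee$. If $\omega=0$, then $V$ is constant and $r^+=r$. Otherwise, since Algorithm 1 commutes with positive affine changes of $r$, assume that $\min r^\vee=0$ and $\max r^\vee=1$.

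Let $\theta=2^{-j/2}/32$. The sample size at each pair is $N=4L\ell/\theta^2$.

**(a) The fixed point.** The map $V\mapsto(r+\gamma\hat PV)^\vee$ is a $\gamma$-contraction that preserves $[0,L]^{\mathcal S}$. Let $\hat V$ be its fixed point, and define

$$\hat r=r+\gamma(\hat P\hat V-\hat V),\qquad \xi=(\hat P-P)\hat V.$$

Then $\hat r^\vee=\hat V/L$ takes values in $[0,1]$. The computed $V$ is within $Le^{-\ell}\le\theta$ of $\hat V$, so

$$\|r^+-\hat r\|_\infty\le2\theta.\tag{7}$$

**(b) Concentration.** We claim that, with probability at least $1-e^{-\ell}$,

$$|\xi|\le\theta\left(\frac{\operatorname{Var}\hat V}L+1\right)\quad\text{at every pair.}\tag{8}$$

For a state $s$ and $y\in[0,L]$, let $V^{s,y}$ be the fixed point of the same map with coordinate $s$ held at $y$. It takes values in $[0,L]$ and does not depend on the samples drawn at $s$. It is 1-Lipschitz in $y$, and it equals $\hat V$ when $y=\hat V(s)$.

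Restrict $y$ to multiples of $\theta/8$. There are at most $257L\sqrt T$ of these in $[0,L]$. At each pair $(s,a)$, apply (5) to the sampled values of $V^{s,y}/L$, with $\lambda=\theta$ and $b=2\ell$. This gives

$$|(\hat P-P)V^{s,y}|\le\frac{\theta\operatorname{Var}V^{s,y}}L+\frac\theta2\quad\text{at }(s,a).$$

The total failure probability is at most $514nL\sqrt Te^{-2\ell}\le e^{-\ell}$.

Now choose $y$ within $\theta/8$ of $\hat V(s)$. Replacing $V^{s,y}$ by $\hat V$ changes the left side by at most $\theta/4$. By (6), it changes the right side by at most $\theta^2/8$. This proves (8), which we assume from here on.

**(c) Proof of part 1.** Fix a state $s$. An action that maximizes $r(s,\cdot)$ satisfies

$$\hat V(s)\ge r^\vee(s)+\gamma\hat P\hat V(s,a).$$

An action that maximizes $(r+\gamma\hat P\hat V)(s,\cdot)$ satisfies the reverse inequality. Mixing these two actions at each state gives a stationary policy $\pi$ with $\hat V=r^\vee+\gamma\hat P_\pi\hat V$.

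Let $\bar\xi(s)=\sum_a\pi(a|s)|\xi(s,a)|$, let $G=(I-\gamma P_\pi)^{-1}$, and let $Y=\|G\bar\xi\|_\infty$. Then

$$|\hat V-\gamma P_\pi\hat V-r^\vee|\le\bar\xi,\qquad \|\hat V-Gr^\vee\|_\infty\le Y.$$

Since $\hat V\ge0$, the first inequality gives $\hat V-P_\pi\hat V\le1+\bar\xi$. By Jensen's inequality and $\hat V\le L$,

$$\sum_a\pi(a|\cdot)\operatorname{Var}\hat V(\cdot,a)\le P_\pi(\hat V^2)-(P_\pi\hat V)^2\le(P_\pi-I)(\hat V^2)+2L(1+\bar\xi).$$

Lemma 4.1(1) gives $G(P_\pi-I)(\hat V^2)\le L^2$. So applying $G$ to the right side yields at most $3L^2+2LY$. By (8), $Y\le\theta(4L+2Y)$, and therefore $Y\le2L/15$.

Applying Lemma 4.1(1) to the vector $r^\vee-\frac12$ gives $\operatorname{sp}(Gr^\vee)\le2\tau\le L/16$. Together with (7),

$$\operatorname{sp}(r^+)^\vee\le\frac{\operatorname{sp}\hat V}L+4\theta\le\frac1{16}+\frac4{15}+\frac18<\frac12.$$

Also, $|\max r^+-\max r|\le1+2\theta\le2$.

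**(d) Proof of part 2.** Fix $x\in X$ and let $e=\gamma\langle x,|\xi|\rangle$. By (2), we have $|\langle x,\hat r-r\rangle|\le e$ and

$$\langle x,\operatorname{Var}\hat V\rangle=\langle x,\hat V^2-(P\hat V)^2\rangle\le2L\langle x,(\hat V-P\hat V)_+\rangle.$$

Moreover,

$$\gamma(\hat V-P\hat V)=r-\hat r+\gamma\xi\le(1-\hat r)+\gamma|\xi|,$$

and the right side is nonnegative. Since $\max\hat r\ge0$, we have $\langle x,1-\hat r\rangle\le1+\sigma(x,\hat r)$. Substituting these bounds into (8) gives

$$e\le\theta\big(2\sigma(x,\hat r)+2e+3\big).$$

Hence $e\le\theta(3\sigma(x,\hat r)+4)$. Finally, (7) gives $\sigma(x,\hat r)\le\sigma(x,r^+)+4\theta$, and so

$$|\langle x,r^+-r\rangle|\le e+2\theta\le4\theta\big(\sigma(x,r^+)+2\big).\qquad∎$$

### B.3 Proof of Lemma 5.3

**(a) The good event.** Write $\Delta_j=\|p_j-p_{j+1}\|_1$, so that $\|D_j\|_\infty\le\Delta_j$. Consider one refresh of level $j$, conditional on the past. By Hoeffding's inequality,

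$$\|D_j-M(p_j-p_{j+1})\|_\infty\le\sqrt{2\ell}\,2^{-j/2}\Delta_j$$

except with probability $2ne^{-\ell}$. The input of Reshape is fixed before its samples are drawn. So Lemma 5.2 applies, with the actual span of that input, except with probability $e^{-\ell}$. There are fewer than $2T$ refreshes. All these events therefore hold with probability at least $1-6nTe^{-\ell}$.

Fix an iteration. Whenever level $j+1$ is refreshed, level $j$ is refreshed after it. So each current $D_j$ and $r_j$ was computed from the current $p_j$, $p_{j+1}$, and $r_{j+1}$.

Let $\Lambda=\sum_j2^{-j/2}\Delta_j$ and $D=\sum_jD_j$. Telescoping gives

$$\|D-Mp_0\|_\infty\le\sqrt{2\ell}\,\Lambda.\tag{9}$$

**(b) Spans.** Define $\omega_{J+1}=0$ and $\omega_j=\omega_{j+1}/2+2\Delta_j$. Downward induction with Lemma 5.2(1) shows that

$$\operatorname{sp}(r_{j+1}+D_j)^\vee\le\omega_j,\qquad \operatorname{sp}r_j^\vee\le\omega_j/2.$$

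The sum $W=\sum_j2^{-j/2}\omega_j$ satisfies $W\le W/\sqrt2+2\Lambda$. Hence $W\le7\Lambda$.

**(c) Accumulated error.** Fix $x\in X$, and define

$$\sigma_j=\sigma(x,r_j),\qquad e_j=|\langle x,r_j-r_{j+1}-D_j\rangle|,\qquad E=\sum_{j=0}^Je_j.$$

By Lemma 5.2(1),

$$\sigma_{j+1}\le\sigma_j+2\omega_j+e_j+2\Delta_j\le\sigma_j+3\omega_j+e_j.$$

Iterating this inequality and applying Lemma 5.2(2) gives

$$e_j\le\tfrac18\,2^{-j/2}\Big(\sigma_0+E+3\sum_{i\le j}\omega_i\Big).$$

Sum over $j$, using $\sum_{j\ge i}2^{-j/2}\le4\cdot2^{-i/2}$. The result is $E\le\frac12(\sigma_0+E+3W)$. Consequently, for every $x\in X$,

$$|\langle x,D-r_0\rangle|\le E\le\sigma(x,r_0)+3W.\tag{10}$$

**(d) The greedy policy.** By (10), every $u\in X$ satisfies $\langle u,D\rangle\le\max r_0+3W$. The greedy policy has $\sigma(x^{\pi_t},r_0)\le\operatorname{sp}r_0^\vee\le W/2$. So (10) also gives $\langle x^{\pi_t},D\rangle\ge\max r_0-4W$. With (9),

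$$\langle u-x^{\pi_t},Mp_0\rangle\le7W+2\sqrt{2\ell}\,\Lambda\le52\sqrt\ell\,\Lambda.\qquad∎$$

### B.4 Proof of Theorem 5.4

Write $x_t=x^{\pi_t}$ and $\bar x=T^{-1}\sum_tx_t$. The uniform mixture of the policies $\pi_t$ has occupancy measure $\bar x$. We first compare it with the return policy.

**Lemma B.1.** *Conditional on $\pi_0,\dots,\pi_{T-1}$, with probability at least $1-7nTe^{-\ell}$,*

$$\|M(x^{\hat\pi}-\bar x)\|_\infty\le19\sqrt{\ell/T}.$$

*Proof.* Let $\alpha=\sqrt{\ell/T}$ and $m=|\mathcal S|T$. The claim is trivial unless $\alpha\le1/8$. By Lemma 4.1(2), at a cost of $me^{-\ell}$ in probability, we may assume that each segment starts exactly in stationarity.

For $f\in[0,1]^{\mathcal S}$, let $v(f)=\langle\hat x,\operatorname{Var}f\rangle$. We have

$$mL\langle\hat x,Pf-f\rangle=\sum_{\text{transitions }z\to s'}\big(Pf(z)-f(s')\big)+\sum_{\text{segments}}\big(f(s_L)-f(s_0)\big).$$

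Apply (5) to the first sum, with $\lambda=\alpha$ and $b=2|\mathcal S|\ell$. Its magnitude is at most $\alpha mLv(f)+2m\alpha$. The second sum has independent, centered terms in $[-1,1]$. By Hoeffding's inequality, its magnitude is at most $2m\alpha$. Each bound fails with probability at most $2e^{-b}$.

Take a union bound over the functions whose values are multiples of $1/(LT)$. There are at most $e^{|\mathcal S|\ell}$ of them. Extending to all $f$ with (6), we find that, except with probability $4e^{-\ell}$,

$$|\langle\hat x,Pf-f\rangle|\le\alpha v(f)+7\alpha/L\quad\text{for all }f\in[0,1]^{\mathcal S}.\tag{11}$$

Let $c$ be a row of $M$, and let $\bar c(s)=\sum_a\hat\pi(a|s)c(s,a)$. Take $f=\frac12+H_{\hat\pi}\bar c/L$, which lies in $[0,1]^{\mathcal S}$. By (3),

$$L(f-P_{\hat\pi}f)=\bar c-\langle x^{\hat\pi},c\rangle.$$

Thus $|f-P_{\hat\pi}f|\le2/L$. Since $\hat\pi$ is the conditional action distribution of $\hat x$, averaging the display under $\hat x$ gives

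$$\langle x^{\hat\pi}-\hat x,c\rangle=L\langle\hat x,Pf-f\rangle.$$

To bound $v(f)$, use Jensen's inequality and then apply (11) to $f^2$, noting that $v(f^2)\le4v(f)$:

$$v(f)\le\langle\hat x,P(f^2)-(P_{\hat\pi}f)^2\rangle\le\langle\hat x,P(f^2)-f^2\rangle+\frac4L\le4\alpha v(f)+\frac5L.$$

Hence $v(f)\le10/L$, and (11) gives $|\langle x^{\hat\pi}-\hat x,c\rangle|\le17\alpha$.

Finally, Hoeffding's inequality over the independent segments gives $|\langle\hat x-\bar x,c\rangle|\le2\alpha$ for all $n$ rows, except with probability $2ne^{-\ell}$. ∎

*Proof of Theorem 5.4.* Let $p_{j,t}$ be the anchor of level $j$ in iteration $t$, and let $\rho_{j,t}=2^{-j/2}\|w_t-p_{j,t}\|_1$.

**(a) Regret of the weights.** By step 4, $\eta g_t$ differs from $\sum_j2^{-j}\log(w_t/p_{j,t})$ by a constant vector. So, for every distribution $u$ on $\mathcal Z$,

$$\eta\langle g_t,u-w_t\rangle=\sum_j2^{-j}\Big[\mathrm{KL}(u\|p_{j,t})-\mathrm{KL}(u\|w_t)-\mathrm{KL}(w_t\|p_{j,t})\Big].$$

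Consider one block of $2^j$ iterations in which level $j$ has anchor $p$. Let $p'$ be the average of the weights in this block, which is the next anchor. By convexity, the first two terms for level $j$ sum over the block to at most $\mathrm{KL}(u\|p)-\mathrm{KL}(u\|p')$. These differences telescope to at most $\log n$. Pinsker's inequality bounds the third term, and we obtain

$$\sum_t\langle g_t,u-w_t\rangle\le\frac{(J+1)\log n}\eta-\frac1{2\eta}\sum_{t,j}\rho_{j,t}^2.\tag{12}$$

**(b) Noise in the scores.** Let $\zeta_t=M(x_t-p_{0,t})-g_t$, so that $\|\zeta_t\|_\infty\le4$. Conditional on everything before step 3, its mean has sup norm at most $2e^{-\ell}$, by Lemma 4.1(2). Apply Azuma's inequality at each vertex of the simplex and extend by linearity. Except with probability $ne^{-\ell}$,

$$\sum_t\langle\zeta_t,u-p_{0,t}\rangle\le C\sqrt{T\ell}\quad\text{for all distributions }u.\tag{13}$$

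**(c) The optimality gap.** For $u\in X$, skew-symmetry gives

$$u^\top Mx_t=\langle M(x_t-p_{0,t}),u-p_{0,t}\rangle+\langle u-x_t,Mp_{0,t}\rangle.$$

Since $\|g_t\|_\infty\le2$, the first term is at most

$$\langle g_t,u-w_t\rangle+2\rho_{0,t}+\langle\zeta_t,u-p_{0,t}\rangle.$$

For the second term, use Lemma 5.3. Level $J$ contributes $T^{-1/2}$ to the sum in that lemma. At the other levels, apply the triangle inequality through $w_t$. This bounds the second term by $52\sqrt\ell\,(T^{-1/2}+3\sum_j\rho_{j,t})$.

Summing over $t$ and using (12) and (13),

$$T\,u^\top M\bar x\le\frac{(J+1)\log n}\eta+\sum_{t,j}\Big(158\sqrt\ell\,\rho_{j,t}-\frac{\rho_{j,t}^2}{2\eta}\Big)+C\sqrt{T\ell}.$$

Each of the $(J+1)T$ summands is at most $158^2\eta\ell/2$. Since $\eta=T^{-1/2}$ and $J+1\le2\ell$, we get

$$\max_{u\in X}u^\top M\bar x\le C\ell^2/\sqrt T.$$

Lemma B.1 transfers this bound to $\hat\pi$. The total failure probability is at most $14nTe^{-\ell}\le\delta$.

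**(d) Costs.** Level $j$ is refreshed $T/2^j$ times. Over the whole run it uses $2^{12}nTL\ell$ transitions and at most $nT$ comparisons. Step 3 and the return policy add $O(nTL\ell)$ transitions and $2nT$ comparisons. The arithmetic is dominated by Reshape, which reads each of its samples $L\ell$ times. Summing over the $J+1$ levels gives the stated counts.

For (4), take $T$ to be the largest power of two with $C\tau T\log^2(2nK/\delta)\le K$. Then $\tau,T\le K$, so $\ell=O(\log(2nK/\delta))$, and the budget is respected when $C$ is large enough. If no such $T$ exists, the bound (4), with a suitable constant, exceeds $1$ and holds for every policy. ∎

### B.5 Proof of Corollary 5.5

Let $\beta=\epsilon/(8\tau_d)$ and $P'(\cdot|z)=(1-\beta)P(\cdot|z)+\beta\mu$. A transition of $P'$ can be simulated with at most one transition of $P$. By Lemma 4.1(3), the contest with kernel $P'$ is unichain with constant $2/\beta$. Within the stated budgets, Theorem 5.4 gives a mixture of stationary deterministic policies whose gap in that contest is at most $\epsilon/2$.

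A stationary deterministic policy $\pi$ has long-run state distribution $\beta\mu^\top(I-(1-\beta)P_\pi)^{-1}$ under $P'$, and $\mu^\top P_\pi^*$ under $P$. The proof of Lemma 4.1(1) uses neither the unichain condition nor the integrality of $L$. With $L=1/\beta$, it shows that these distributions differ by at most $2\beta\tau_d=\epsilon/4$ in $\ell_1$.

The maximum in Definition 2.1 is attained by a stationary deterministic opponent. Passing from $P'$ to $P$ moves the occupancy measures of that opponent and of the mixture by at most $\epsilon/4$ each. So the gap under $P$ is at most $\epsilon$. ∎

### B.6 Proof of Theorem 6.1

Let $\kappa=32\epsilon\le1/2$. In both constructions, each of the states $i=1,\dots,m$ has a hidden action $a_i$, drawn uniformly and independently. The margin has the form $M(z,z')=r(z)-r(z')$, so the gap is the loss in average reward. For the returned policy, write $d_i=\pi(a_i|i)$ and $\bar d=m^{-1}\sum_id_i$.

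**(a) Transitions.** Let $m=|\mathcal S|-1$, add a state $0$, and set $r(s,a)=\mathbf 1[s\ne0]$. Let $\beta=2/\tau\le1/4$. The dynamics are as follows.

- From every state, the process restarts uniformly on $\{1,\dots,m\}$ with probability $\beta$.
- From $(i,a)$ with $i\ge1$, it moves to $0$ with probability $\beta(1-\kappa\mathbf 1[a=a_i])$.
- Otherwise it stays in place.

This contest is admissible by Lemma 4.1(3). State $i$ has stationary probability $1/(m(2-\kappa d_i))$, so the gap is at least $\kappa(1-\bar d)/4$.

Define the *null instance for $i$* by making $a_i$ behave like the other actions at $i$. This changes only the queries at $(i,a_i)$. Since $\mathrm{KL}\le\chi^2$, the divergence of the null answer from the true answer is at most $k=3\beta\kappa^2$.

**(b) Comparisons.** Let $m=|\mathcal S|$, make all transitions uniform, and set $r(i,a)=\kappa\mathbf 1[a=a_i]$. Comparisons take the values $\pm1$. The gap is $\kappa(1-\bar d)$. The null instance for $i$ changes only the comparisons that involve $(i,a_i)$, each by a divergence of at most $k=2\kappa^2$.

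**(c) Counting queries.** In both cases, a gap of at most $\epsilon$ forces $\bar d\ge7/8$. The success guarantee therefore implies $\mathbb E\bar d>3/4$.

Suppose the algorithm makes at most $Q$ queries of the relevant kind. Queries of the other kind carry no information about the hidden actions. A query involves at most two states. So at most $m/8$ of the states $1,\dots,m$ are involved in more than $q=16Q/m$ queries.

Fix $i$ and the other hidden actions. Truncate the algorithm just before it exceeds $q$ queries involving $i$, and let it return the uniform policy in that case. Let $N_a$ count its queries involving $(i,a)$, so that $\sum_aN_a\le2q$. Write $\mathbb E_0$ for expectation in the null instance for $i$, which does not depend on $a_i$. By the chain rule, Pinsker's inequality, and Jensen's inequality, the truncated algorithm satisfies

$$\mathbb E\,d_i\le\frac1{|\mathcal A|}+\frac1{|\mathcal A|}\sum_a\sqrt{\frac{k\,\mathbb E_0N_a}2}\le\frac12+\sqrt{\frac{kq}{|\mathcal A|}}.$$

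Averaged over $i$, the probability of truncation is at most $1/8$. So, for the original algorithm,

$$\frac34<\mathbb E\bar d\le\frac58+\sqrt{\frac{16kQ}{m|\mathcal A|}}.$$

Hence $Q>m|\mathcal A|/(1024k)$. Substituting the two values of $k$ proves both parts. ∎
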